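# A SHORT PROOF OF THE OPTIMALITY OF A RANDOM NORMALIZING FACTOR IN THE WHITE GAUSSIAN NOISE ADDITIVE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in an isotropic Sobolev ellipsoid of dimension $d\ge2$ is observed in white Gaussian noise. The main theorem of [1] states that a preliminary test of additivity at level $\alpha_\varepsilon$ yields an optimal random normalizing factor. We give a short, self-contained proof for the same procedure. The upper bound uses only the mean and variance of the test statistic. The lower bound uses one posterior variance and one Cauchy–Schwarz inequality. We assume that $\alpha_\varepsilon$ stays away from $1$ and that the improved rate is of smaller order than the minimax rate. The first assumption is necessary for this procedure, and the second is weaker than the condition in [1].

## 1. Introduction

### 1.1. Minimax approach

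Consider the observation
$$dX_\varepsilon(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1]^d, \tag{1.1}$$
where $W$ is a Brownian sheet and $0<\varepsilon<1$. On a Sobolev ellipsoid $\Sigma$ of smoothness $\beta$, the minimax rate in $L_2$ is
$$\varphi_\varepsilon=\varepsilon^{2\beta/(2\beta+d)},$$
which is slow when $d$ is large. Additive functions $f_1(t_1)+\dots+f_d(t_d)$ can be estimated at the one-dimensional rate, as Stone [11] showed in regression.

### 1.2. Adaptive approach

An adaptive estimator benefits from additivity when it is present, but does not report the accuracy it has reached. Lepski [9] therefore normalized the loss by a statistic, called a random normalizing factor (RNF). Hoffmann and Lepski [5] developed this idea for the selection of variables, and Yodé [12] for the hypothesis of independence. For additivity, Theorem 3.1 of [1] identifies the best accuracy that can be reported after a test of level $\alpha_\varepsilon$ has accepted. It is
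$$a_\varepsilon=\Big(\varepsilon^2\sqrt{\ln(1/\alpha_\varepsilon)}\Big)^{2\beta/(4\beta+d)}. \tag{1.2}$$

We reprove this theorem for $d\ge2$, $\limsup\alpha_\varepsilon<1$ and $a_\varepsilon=o(\varphi_\varepsilon)$. By Proposition 3.1, this includes every case in which the statement of [1] is true. Two observations shorten the proof.

*Upper bound.* The delicate term is the squared bias multiplied by the probability of acceptance. In [1] it is handled by slicing $\Sigma$ according to the bias and applying two exponential inequalities on each slice. We observe that this product is bounded in terms of its own square root. Neither the slices nor these exponential inequalities are then needed.

*Lower bound.* One must bound the loss from below on the event where a competing RNF is small. In [1] this event is carried through a change of measure for each coordinate. That requires a family of hypercubes with one coordinate deleted, and two truncations of likelihood ratios. We condition on the data instead. The event is then fixed and the loss is at least the posterior variance, so one prior suffices and nothing is truncated.

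The tools are classical. The prior of random signs and the second moment of its likelihood ratio go back to Ingster [6], and are also used in [1]. Both this moment and the posterior law of the signs appear in Cai and Low [4, Lemmas 1 and 2], in a study of confidence balls with fixed coverage. Changing measure by Cauchy–Schwarz is familiar from Brown and Low [3]. Baraud [2] analyses the loss on the acceptance event of a $\chi^2$ test through noncentral quantiles. Our bound on the level is the usual Chernoff argument, as in [1] and Laurent and Massart [8]. Our contribution is to arrange these tools as described above.

The rate (1.2) also occurs in signal detection at level $\alpha_\varepsilon$; see Kim [7]. However, the usual reduction from confidence sets to tests, as in Robins and van der Vaart [10], does not directly give the lower bound. If an RNF with small value $b_\varepsilon$ has bounded risk, Markov's inequality bounds the level of the resulting test only by $O(\alpha_\varepsilon+b_\varepsilon^2/a_\varepsilon^2)$. This may be much larger than $\alpha_\varepsilon$, and the logarithm in (1.2) is lost. Conditioning avoids this loss.

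Section 2 recalls the definitions, Section 3 gives the procedure and the results, and Section 4 contains the proofs. The corollary on adaptation and the regression extension in [1] are separate statements, which we do not treat.

## 2. Risk with random normalizing factor

The definitions are those of [9] and [1]. All limits are taken as $\varepsilon\to0$. An RNF is a statistic $\rho_\varepsilon$ with values in $\{b_\varepsilon,\varphi_\varepsilon\}$, where the *small value* $b_\varepsilon\in(0,\varphi_\varepsilon)$ is deterministic. The risk of an estimator $\tilde f$ is
$$R_\varepsilon(\tilde f,\rho_\varepsilon)=\sup_{f\in\Sigma}E_f\big[\rho_\varepsilon^{-2}\|\tilde f-f\|^2\big].$$
Fix a subset $\Sigma_0\subset\Sigma$ and levels $\alpha_\varepsilon\in(0,1)$.

**Definition 2.1.** The class $\Omega(\alpha)$ consists of the RNFs such that
$$\limsup\ \alpha_\varepsilon^{-1}\sup_{f\in\Sigma_0}P_f(\rho_\varepsilon=\varphi_\varepsilon)\le1 .$$

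**Definition 2.2.** An RNF $\rho^*_\varepsilon\in\Omega(\alpha)$ with small value $b^*_\varepsilon$ is *$\alpha$-optimal* with respect to $\{\Sigma,\Sigma_0\}$ if:

1. some estimator $f^*_\varepsilon$ satisfies $\limsup R_\varepsilon(f_\varepsilon^*,\rho^*_\varepsilon)<\infty$;
2. $\inf_{\tilde f}R_\varepsilon(\tilde f,\rho_\varepsilon)\to\infty$ for every $\rho_\varepsilon\in\Omega(\alpha)$ whose small value is $o(b^*_\varepsilon)$.

An estimator as in 1 is then called *$\alpha$-adaptive*.

## 3. Model, construction and main result

### 3.1. Model

Let $(\phi_j)_{j\ge0}$ be an orthonormal basis of $L_2[0,1]$ with $\phi_0=1$. Identify $f$ with its coefficients $\theta=(\theta_k)_{k\in\mathbb N^d}$ in the tensor product basis. Then (1.1) becomes
$$y_k=\theta_k+\varepsilon\zeta_k,\qquad k\in\mathbb N^d,$$
with independent standard Gaussian $\zeta_k$. For $\beta,L>0$, put
$$\Sigma=\Big\{\theta:\ \sum_k\theta_k^2\Big(1+\sum_{j=1}^dk_j^{2\beta}\Big)<L\Big\},$$
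and let $\Sigma_0$ be the set of additive functions in $\Sigma$. Since $\int\phi_j=0$ for $j\ge1$, an additive function has $\theta_k=0$ whenever $k$ has at least two nonzero entries.

### 3.2. Construction

We use the procedure of [1]. Put $M=\varphi_\varepsilon^{-1/\beta}$ and $N=a_\varepsilon^{-1/\beta}$, and define
$$\Gamma=\{k:\max_jk_j<M\},\qquad \Delta=\{k:\max_jk_j<2N\}.$$
Let $I$ be the set of $k\in\Delta$ with at most one nonzero entry, and let $\Lambda=\Delta\setminus I$. The two projection estimators are
$$\hat\theta_k=y_k\mathbf 1_{k\in\Gamma},\qquad \hat\theta^0_k=y_k\mathbf 1_{k\in I}.$$
Fix any $\lambda>2^{1+d/2}$; the constants chosen in [1] satisfy this inequality. The test statistic and the acceptance event are
$$T=\sum_{k\in\Lambda}(y_k^2-\varepsilon^2),\qquad A=\{T\le\lambda a_\varepsilon^2\}.$$
Finally,
$$(\rho^*_\varepsilon,\theta^*_\varepsilon)=\begin{cases}(a_\varepsilon,\hat\theta^0)&\text{on }A,\\ (\varphi_\varepsilon,\hat\theta)&\text{on }A^c.\end{cases}$$

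### 3.3. Results

**Condition 1.** $a_\varepsilon/\varphi_\varepsilon\to0$. Equivalently, $\ln(1/\alpha_\varepsilon)=o(\varepsilon^{-2d/(2\beta+d)})$.

This follows from the condition of [1], which is that $\alpha_\varepsilon>\varepsilon^q$ for some $q>0$. Write $\bar\alpha=\limsup\alpha_\varepsilon$.

**Lemma 3.1.** *Under Condition 1, $\rho^*_\varepsilon\in\Omega(\alpha)$.*

**Theorem 3.1.** *Let $d\ge2$ and $\bar\alpha<1$, and assume Condition 1. Then $\rho^*_\varepsilon$ is $\alpha$-optimal with respect to $\{\Sigma,\Sigma_0\}$, and $\theta^*_\varepsilon$ is $\alpha$-adaptive.*

*Moreover, let $\rho_\varepsilon$ be any RNF with $\limsup\alpha_\varepsilon^{-1}P_0(\rho_\varepsilon=\varphi_\varepsilon)\le1$, and let $b_\varepsilon$ be its small value. Then, with $c=\min\{1,L/(d+2)\}$,*
$$\liminf\ \frac{b_\varepsilon^2}{a_\varepsilon^2}\,\inf_{\tilde\theta}R_\varepsilon(\tilde\theta,\rho_\varepsilon)\ \ge\ c\,(1-\bar\alpha^{1/4}). \tag{3.1}$$

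The assumptions $d\ge2$ and $\bar\alpha<1$ are not displayed in the theorem of [1], but the proof there uses both. It takes $\alpha_\varepsilon$ small, and it needs $\varepsilon^2N/a_\varepsilon^2\to0$. Neither assumption can be dropped.

**Proposition 3.1.** *Assume Condition 1. If $d=1$ or $\bar\alpha=1$, then $\limsup R_\varepsilon(\theta^*_\varepsilon,\rho^*_\varepsilon)=\infty$.*

**Remark 3.1.** We read the rate and the cut-off of [1] with $\sqrt{\ln(1/\alpha_\varepsilon)}$, as in (1.2). This is the normalization that the computations in [1] require, and it agrees with [12]. When $\alpha_\varepsilon\to0$, Theorem 3.1 shows that the expression without the square root would not be optimal.

## 4. Proofs

We drop the index $\varepsilon$ and take $\varepsilon$ small. Put $\ell=\ln(1/\alpha)$ and $\kappa=\sqrt{\ell/N^d}$. By (1.2), $\varepsilon^4\ell N^{4\beta+d}=1$, and so
$$a^2=N^{-2\beta}=\varepsilon^2\sqrt{\ell N^d}=\kappa\,\varepsilon^2N^d,\qquad \kappa^2N^d=\ell. \tag{4.1}$$
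Since $\varepsilon^2=\varphi^{2+d/\beta}$, this gives $\kappa=(a/\varphi)^{2+d/\beta}$. Condition 1 therefore implies $\kappa\to0$ and $N\to\infty$. We also have
$$|\Gamma|\le(2M)^d,\qquad |I|\le1+2dN,\qquad|\Lambda|\le(2N+1)^d. \tag{4.2}$$

### 4.1. Proof of Lemma 3.1

For $\theta\in\Sigma_0$ we have $T=\varepsilon^2\sum_{k\in\Lambda}(\zeta_k^2-1)$. For $0<s<1/2$,
$$\ln Ee^{s(\zeta_k^2-1)}=-s-\tfrac12\ln(1-2s)=\sum_{j\ge2}\frac{(2s)^j}{2j}\le\frac{s^2}{1-2s}.$$
Take $s=2^{-d/2}\kappa$, which tends to $0$. Markov's inequality, (4.1) and (4.2) give, uniformly on $\Sigma_0$,
$$\ln P_\theta(A^c)\le-\frac{s\lambda a^2}{\varepsilon^2}+\frac{s^2(2N+1)^d}{1-2s}=-\ell\,\big(2^{-d/2}\lambda-1-o(1)\big).$$
Since $2^{-d/2}\lambda>2$, we get $P_\theta(A^c)\le\alpha$ for small $\varepsilon$. ∎

### 4.2. Proof of Theorem 3.1

#### 4.2.1. Upper bound

Fix $\theta\in\Sigma$, and put $H=\sum_{k\in\Lambda}\theta_k^2$ and $h=H\,P_\theta(A)$. By the definition of $\Sigma$,
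$$\sum_{k\notin\Gamma}\theta_k^2\le LM^{-2\beta}=L\varphi^2,\qquad \sum_{k\notin\Delta}\theta_k^2\le LN^{-2\beta}=La^2 .$$
Since $\varepsilon^2M^d=\varphi^2$, it follows that
$$E_\theta\|\hat\theta-\theta\|^2\le(2^d+L)\varphi^2,\qquad E_\theta\big[\|\hat\theta^0-\theta\|^2\mathbf 1_A\big]\le\varepsilon^2|I|+La^2+h. \tag{4.3}$$

The statistic $T$ has mean $H$ and variance $2\varepsilon^4|\Lambda|+4\varepsilon^2H$, and $T\le\lambda a^2$ on $A$. By Cauchy–Schwarz,
$$h=E_\theta[T\mathbf 1_A]+E_\theta[(H-T)\mathbf 1_A]\le\lambda a^2+\sqrt{P_\theta(A)\operatorname{Var}_\theta T}\le\lambda a^2+\varepsilon^2\sqrt{2|\Lambda|}+2\varepsilon\sqrt h .$$
As $2\varepsilon\sqrt h\le h/2+2\varepsilon^2$, we obtain $h\le2\lambda a^2+\varepsilon^2(\sqrt{8|\Lambda|}+4)$. Together with (4.3) and (4.1), this gives
$$R(\theta^*,\rho^*)\le2^d+2L+2\lambda+\frac{|I|+\sqrt{8|\Lambda|}+4}{\sqrt{\ell N^d}} .$$
The numerator is $O(N^{d/2})$ by (4.2), because $d\ge2$. Also $\liminf\ell>0$, because $\bar\alpha<1$. This proves part 1 of Definition 2.2.

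#### 4.2.2. Lower bound

Since $0\in\Sigma_0$, part 2 of Definition 2.2 follows from (3.1). Let $\rho$ be as in the theorem and put $B=\{\rho=b\}$, so that $P_0(B^c)\le(1+o(1))\alpha$.

Let $K=\{1,\dots,\lfloor N\rfloor\}^d$, $m=|K|$ and $u=\sqrt{c\kappa}$. Then $m\le N^d$, $m/N^d\to1$ and $u\to0$. By (4.1),
$$m\varepsilon^2u^2=c\,a^2\,m/N^d,\qquad mu^4\le\ell. \tag{4.4}$$
Draw independent uniform signs $(v_k)_{k\in K}$, independent of the noise. Set $\theta_k=\varepsilon uv_k$ for $k\in K$ and $\theta_k=0$ otherwise. Every such $\theta$ lies in $\Sigma$, since
$$\sum_k\theta_k^2\Big(1+\sum_jk_j^{2\beta}\Big)\le ca^2(d+1)N^{2\beta}=c(d+1)<L .$$

Let $\mathbf P$ and $\mathbf E$ refer to the joint law of $(\theta,y)$. For $k\in K$ put $x_k=y_k/\varepsilon=uv_k+\zeta_k$. Given $v_k$, this variable has density $x\mapsto e^{uv_kx-u^2/2}$ with respect to $\mathcal N(0,1)$. The coordinates are independent, and those outside $K$ are pure noise. Hence the density $Z$ of $y$ with respect to $P_0$ and the posterior mean of $v_k$ are
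$$Z=\prod_{k\in K}e^{-u^2/2}\cosh(ux_k),\qquad \mathbf E[v_k\mid y]=\tanh(ux_k).$$

*The event $B$ keeps a positive probability.* From $2\cosh^2t=1+\cosh2t$ and (4.4),
$$E_0Z^2=\Big(e^{-u^2}\,\frac{1+e^{2u^2}}2\Big)^m=(\cosh u^2)^m\le e^{mu^4/2}\le\alpha^{-1/2}.$$
By Cauchy–Schwarz,
$$\mathbf P(B^c)=E_0[Z\mathbf 1_{B^c}]\le\big(\alpha^{-1/2}P_0(B^c)\big)^{1/2}\le(1+o(1))\,\alpha^{1/4}. \tag{4.5}$$

*The signs cannot be recovered on $B$.* For any estimator $\tilde\theta$ and any $k\in K$,
$$\mathbf E\big[(\tilde\theta_k-\theta_k)^2\mid y\big]\ge\operatorname{Var}(\theta_k\mid y)=\varepsilon^2u^2\big(1-\tanh^2(ux_k)\big)\ge\varepsilon^2u^2(1-u^2x_k^2).$$
Multiply by $\mathbf 1_B$, which is a function of $y$, take expectations and sum over $K$. Since $\mathbf E[x_k^2\mathbf 1_B]\le\mathbf Ex_k^2=1+u^2$,
$$b^2R(\tilde\theta,\rho)\ge\mathbf E\big[\|\tilde\theta-\theta\|^2\mathbf 1_B\big]\ge m\varepsilon^2u^2\big(\mathbf P(B)-u^2(1+u^2)\big).$$
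The right-hand side does not depend on $\tilde\theta$. By (4.4) and (4.5), it is at least $ca^2(1-\bar\alpha^{1/4}-o(1))$. This proves (3.1) and, with Lemma 3.1, the theorem. ∎

### 4.3. Proof of Proposition 3.1

If $d=1$, then $\Lambda$ is empty and $A$ always occurs. The risk at $\theta=0$ is $\varepsilon^2|I|/a^2\ge2/\kappa$, which tends to infinity.

Now let $d\ge2$ and $\bar\alpha=1$. Since $|\Lambda|\to\infty$, the central limit theorem gives $P_0(A^c)\le P_0(T>0)\to1/2$. We may therefore apply (3.1), with the constant level $1/2$, to the RNF $\rho^*$. For some $c'>0$ and all small $\varepsilon$, this yields
$$R(\theta^*,\rho^*)\ge c'\,\big((\ln2)/\ell\big)^{2\beta/(4\beta+d)}.$$
The right-hand side is unbounded because $\liminf\ell=0$. ∎
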